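# Cast Your Net Where the Fish Are: A Simple Deterministic Approximation Algorithm for Finite-Scenario Stochastic Steiner Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta, Ravi and Sinha showed that the two-stage rooted stochastic Steiner tree problem can be approximated within a constant factor when the scenarios are listed explicitly and each scales all edge costs by its own factor. Their algorithm solves a linear program and uses the solution to truncate a primal-dual process. We give a short, self-contained proof of this theorem. Our algorithm is deterministic: it picks a set of vertices in one greedy pass, and buys a minimum spanning tree in each stage. One lemma about Kruskal's algorithm bounds the cost of both stages. The approximation ratio is 14, and it holds even against the natural cut relaxation, which the algorithm never solves.

## 1. Introduction

A network planner can buy links today, before knowing who will need them, or wait for the demand and pay tomorrow's prices. Two-stage stochastic optimization describes this choice by a list of possible futures, and asks for the plan of least expected cost. The familiar rule is to buy an item today if the expected cost of waiting exceeds its price. In a network the rule is hard to apply, because the need for one edge depends on which others are bought.

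We show that, for Steiner trees, it is enough to apply the rule to *balls* in place of edges. This gives a simple proof of the main theorem of Gupta, Ravi and Sinha [10, Theorem 1].

### 1.1. Stochastic Steiner Trees

An instance consists of a connected undirected graph $G=(V,E)$ with costs $c_e\ge 0$, a root $r$, and a list of $m$ *scenarios*. Scenario $k$ has a probability $p_k$, a terminal set $S_k\subseteq V$, and an inflation factor $\sigma^k\ge 0$. A solution consists of *first-stage* edges $E^0$ and *recourse* edges $E^1,\dots,E^m$ such that $E^0\cup E^k$ connects $S_k\cup\{r\}$ for every $k$. Call $w_k=p_k\sigma^k$ the *weight* of scenario $k$. The expected cost of the solution is

$$c(E^0)+\sum_{k=1}^m w_k\,c(E^k). \tag{1}$$

**Theorem 1** *For the rooted Stochastic Steiner Tree problem with explicitly listed scenarios, each with its own inflation factor, a deterministic polynomial-time algorithm finds a solution whose expected cost is at most 14 times the optimum.*

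### 1.2. Our Techniques

Around each vertex $v$ we grow a ball until it reaches the root or meets scenarios of total weight at least one. Its radius $\gamma(v)$ is read directly from the input. We pick a well-separated family of these balls and connect their centers in the first stage. The threshold of one is then used once in each direction.

1. A cut that separates a whole ball from the root must be crossed in scenarios of total weight *at least* one. Every solution therefore pays full price to cross it, now or later. This accounts for our first stage.

2. The scenarios that come strictly closer to $v$ than $\gamma(v)$ have total weight *less than* one. Only these scenarios charge their recourse to $v$, so the optimal first-stage edges at $v$ can pay for all of them. This accounts for our second stage.

The proof in [10] first reduces to solutions whose first stage is a tree. It then solves a strengthened flow relaxation, decomposes the flows into paths, runs a primal-dual algorithm capped by those paths, and separately pays to attach the capped components. None of these steps is needed here. The only outside fact we use is the correctness of Kruskal's algorithm [13].

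### 1.3. Modeling Choices and Generality

Our model is that of [10, Theorem 1]. Scenarios may overlap, and the inflation factors may be arbitrarily large or smaller than one. We compare against all solutions, including those with a disconnected first stage. We do not treat the extensions in [10] to routing costs and per-scenario budgets.

As usual, we take $G$ to be complete and $c$ to satisfy the triangle inequality. Passing to shortest-path distances does not increase the optimum. Conversely, replacing each purchased edge by a shortest path and deleting redundant edges does not increase the cost. We also discard scenarios with no terminals.

## 2. Related Work

**Deterministic algorithms:** The constants in [10] multiply to a ratio of 36, and the journal version [11] gives 40. Gupta and Kumar [5] gave a considerably more involved primal-dual algorithm for the more general stochastic Steiner forest problem. Van Zuylen [16] derandomized sampling algorithms for several problems, including stochastic Steiner tree with independent terminals. That approach keeps the analysis of the randomized algorithm, and adds a linear program and the method of conditional expectations.

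**Randomized algorithms:** Following early work of Immorlica et al. [12], Gupta, Pál, Ravi and Sinha introduced *boosted sampling* [8]. It was extended to scenario-dependent inflation in [9] and to Steiner forests in [6]. For trees its analysis, by strict cost shares, is also short and gives a better constant than ours. However, its guarantee is an average over the algorithm's own coin tosses, whereas the guarantee in [10] holds with certainty. We obtain the deterministic statement without cost shares, sampling or derandomization.

**Nets and moats:** Our tools have well-known precedents. Selecting balls greedily in order of radius is used in [10], following Ravi and Salman [15], with radii taken from an LP solution. Radii defined by the demand in a ball appear in the work of Mettu and Plaxton [14] and in the density nets of Chan, Dinitz and Gupta [2]. Our net is a density net in which each scenario counts once, however many of its terminals lie in the ball. Gupta, Nagarajan and Ravi [7] buy a spanning tree on a net of uniform radius for robust Steiner tree, and absorb the radii into the cost of the tree much as we do in Lemma 3. Lemma 2 is a localized form of the classical comparison between spanning trees and the cut relaxation [3], proved by the moat argument of [1, 4].

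What we add is the observation that this one net, computed without an LP, is good for both stages.

## 3. Stochastic Steiner tree

Write $d(u,S)=\min_{s\in S}c_{us}$ and $B(v,t)=\{u: c_{uv}\le t\}$. Let $\delta(U)$ be the set of edges with exactly one end in $U$. For a vector $y$ on the edges, write $y(F)=\sum_{e\in F}y_e$ and $c\cdot y=\sum_e c_ey_e$.

For the analysis only, fix nonnegative vectors $x^0,x^1,\dots,x^m$ such that

$$x^0(\delta(U))+x^k(\delta(U))\ge 1\qquad\text{whenever } U\cap S_k\ne\emptyset \text{ and } r\notin U, \tag{2}$$

and put

$$\mathrm{cost}(x)=c\cdot x^0+\sum_{k=1}^m w_k\,c\cdot x^k .$$

These are the constraints and the objective of the natural cut relaxation. The reader may think of $x$ as the indicator vectors of an optimal solution.

### 3.1. Spanning trees and moats

For nonempty $S,Z\subseteq V$, let $\mathrm{MST}(S,Z)$ be a minimum spanning tree of the complete graph on $S\cup Z$ with $Z$ contracted to one node. Its edges connect every point of $S$ to $Z$. The next lemma pays for this tree using only cuts in the region that is closer to $S$ than to $Z$ by a factor $\mu$.

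**Lemma 2** *Let $S,Z\subseteq V$ be nonempty, let $\mu\ge1$, and put*
$$W=\{u\in V: d(u,Z)>\mu\, d(u,S)\}.$$
*Let $\rho:S\to\mathbb R_{\ge0}$ and $y:E\to\mathbb R_{\ge0}$. Suppose that $y(\delta(U))\ge1$ for every $U\subseteq W$ that contains $B(s,\rho(s))$ for some $s\in S$. Then*
$$c(\mathrm{MST}(S,Z))\le(\mu+1)\Big(\sum_{s\in S}\rho(s)+\sum_{e:\,e\cap W\ne\emptyset}c_ey_e\Big).$$

**Proof:** At time $t\ge0$, join two points of $S\cup Z$ if their distance is at most $(\mu+1)t$. Call the components that avoid $Z$ *clusters*, and let $n(t)$ be their number. Kruskal's algorithm has $n(t)+1$ components left after scanning the edges of length at most $(\mu+1)t$, so it picks exactly $n(t)$ longer edges. Hence
$$c(\mathrm{MST}(S,Z))=(\mu+1)\int_0^\infty n(t)\,dt .$$

For each vertex $u$, fix a nearest point $u'\in S$. The *moat* of a cluster $C$ at time $t$ is $U=\{u:d(u,C)\le t\}$. If $u\in U$, every point of $(S\cup Z)\setminus C$ is more than $\mu t\ge t$ away from $u$. Thus $u'\in C$, and $d(u,Z)>\mu t\ge\mu\,d(u,S)$. So the moats at time $t$ are disjoint subsets of $W$. Each cluster either has a point $s$ with $\rho(s)>t$, or has a moat to which the hypothesis applies. Therefore
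$$n(t)\le|\{s\in S:\rho(s)>t\}|+\sum_{\text{moats }U\text{ at time }t}y(\delta(U)).$$

The first term integrates to $\sum_s\rho(s)$. For the second, fix an edge $uv$, and suppose that at time $t$ the moat of a cluster $C$ contains $u$ but not $v$. Then
$$c_{uu'}\le t<\tfrac12(c_{vu'}+c_{vv'})\le\tfrac12(c_{uu'}+c_{uv}+c_{vv'}).$$
To check the strict inequality, note that if $v'\in C$ then both $c_{vu'}$ and $c_{vv'}$ exceed $t$, and otherwise their sum is at least $c_{u'v'}>2t$.

So $t$ lies in an interval of length $\frac12(c_{uv}+c_{vv'}-c_{uu'})\ge0$. Exchanging $u$ and $v$ gives a second interval, and the two lengths add up to $c_{uv}$. The edge $uv$ thus contributes at most $c_{uv}y_{uv}$ to the integral, and it contributes nothing unless it has an end in $W$. □

### 3.2. The algorithm

The algorithm has four steps. We bound the cost of each purchase as it is made.

**(1) Radii.** For each $v\in V$, let $\gamma(v)$ be the least $t\ge0$ such that $B(v,t)$ contains $r$ or meets scenarios of total weight at least 1. Here a set *meets* scenario $k$ if it intersects $S_k$. We have $\gamma(r)=0$, and minimality gives

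$$\sum_{k:\ d(v,S_k)<\gamma(v)}w_k<1\qquad\text{for all }v\in V. \tag{3}$$

**(2) Net.** Start with $R=\{r\}$. Scan the other vertices in nondecreasing order of $\gamma$, adding $v$ to $R$ if $d(v,R)>4\gamma(v)$ at that moment. The final set satisfies

$$d(v,R)\le4\gamma(v)\qquad\text{for all }v\in V, \tag{4}$$

$$c_{uv}>4\max\{\gamma(u),\gamma(v)\}\qquad\text{for distinct }u,v\in R. \tag{5}$$

**(3) First-stage tree.** Buy $E^0=\mathrm{MST}(R,\{r\})$, a minimum spanning tree on $R$.

**Lemma 3** $c(E^0)\le4\,\mathrm{cost}(x)$.

**Proof:** Let $y=x^0+\sum_k w_kx^k$, so that $c\cdot y=\mathrm{cost}(x)$. Suppose that $U$ avoids $r$ and contains a ball $B(v,\gamma(v))$. Then $U$ meets scenarios of total weight at least 1, and (2) gives
$$y(\delta(U))\ge x^0(\delta(U))+\max\{0,\,1-x^0(\delta(U))\}\ge1 .$$
Apply Lemma 2 with $S=R$, $Z=\{r\}$, $\mu=1$ and $\rho=\gamma$. Its hypothesis holds because $r\notin W$, so
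$$c(E^0)\le2\sum_{v\in R}\gamma(v)+2\,\mathrm{cost}(x).$$
Now root $E^0$ at $r$. By (5), the edge from each $v\in R\setminus\{r\}$ to its parent costs at least $4\gamma(v)$. Hence $2\sum_{v\in R}\gamma(v)\le\frac12c(E^0)$, and the lemma follows. □

**(4) Recourse trees.** In scenario $k$, buy $E^k=\mathrm{MST}(S_k,R)$.

**Lemma 4** $\sum_k w_k\,c(E^k)\le10\,\mathrm{cost}(x)$.

**Proof:** Apply Lemma 2 with $S=S_k$, $Z=R$, $\mu=4$, $\rho=0$ and $y=x^0+x^k$. The region is $W_k=\{u:d(u,R)>4\,d(u,S_k)\}$. It avoids $r$, so the hypothesis follows from (2), and
$$c(E^k)\le5\,c\cdot x^k+5\sum_{e:\,e\cap W_k\ne\emptyset}c_ex^0_e .$$
If $u\in W_k$, then $d(u,S_k)<\gamma(u)$ by (4). So by (3), each vertex lies in $W_k$ for scenarios of total weight less than 1. Each edge therefore has an end in $W_k$ for scenarios of total weight less than 2. Multiplying by $w_k$ and summing gives
$$\sum_k w_k\,c(E^k)\le5\sum_k w_k\,c\cdot x^k+10\,c\cdot x^0\le10\,\mathrm{cost}(x).\qquad\square$$

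**Theorem 5** *The four steps above run in deterministic polynomial time. They return a feasible solution of expected cost at most $14\,\mathrm{cost}(x)$, for every nonnegative $x$ satisfying (2).*

**Proof:** The tree $E^0$ spans $R$, which contains $r$, and $E^k$ connects $S_k$ to $R$. So the solution is feasible, and Lemmas 3 and 4 bound its cost. Each radius $\gamma(v)$ is found by sorting the numbers $c_{vr},d(v,S_1),\dots,d(v,S_m)$ and adding up weights. The remaining work is one greedy scan and $m+1$ minimum spanning tree computations. □

Taking $x$ to be the indicator vectors of an optimal solution proves Theorem 1. Taking $x$ to be an optimal fractional solution shows in addition that the cut relaxation has integrality gap at most 14.

## 4. Future work

Lemma 4 bounds the weighted sum of the recourse costs. The rounding in [10] bounds each scenario by its own fractional cost, which is how that paper approaches budgets on downside risk. It would be interesting to get such per-scenario guarantees from radii computed without a linear program. We have also made no attempt to optimize the constant 14, and do not know how closely a greedy net can approach the ratios achieved by sampling.
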